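# Conditioning of the Collapsible Subcomplex Preconditioner via Shortest Fillings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The up-Laplacian of a simplicial complex can be preconditioned by the Cholesky factor of a weakly collapsible subcomplex. Savostianov, Tudisco and Guglielmi showed that, when the subcomplex preserves the 1-homology, the resulting condition number is the squared condition number of a subsampled orthonormal basis. In this note, we give a short proof of their theorem. The three matrices in its statement turn out to describe one map, which sends a chain to the shortest chain of the subcomplex with the same boundary. The argument requires no matrix factorization, no formula for the pseudoinverse of a general product, and no Rayleigh quotients. We also show that the homology assumption cannot be dropped, and we give the formula that holds without it.

**Key words.** simplicial complex, Hodge Laplacian, Cholesky preconditioner, condition number, minimum-norm solution

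**MSC codes.** 65F08, 15A09, 05C50

## 1. Introduction

Simplicial complexes model networks in which more than two agents interact at once, and their Hodge Laplacians encode both the topology of such a network and the diffusion on it, [8, 12]. Computations with these operators lead to large singular linear systems. These are easy to solve on collapsible complexes with a known collapsing sequence, [4]. For a general complex $\mathcal K$, Savostianov, Tudisco and Guglielmi, [11], discard triangles until a weakly collapsible subcomplex $\mathcal L$ remains, and precondition the up-Laplacian $L_1^\uparrow$ with the Cholesky factor $C$ of $\mathcal L$. Related constructions for diagonally dominant matrices appear in [3].

The main theorem of [11], Theorem 6.6, measures the quality of this preconditioner. If $\mathcal L$ preserves the 1-homology of $\mathcal K$, the preconditioned condition number is $\kappa_+(\Pi V_1)^2$, where $\Pi$ selects the retained triangles and $V_1$ is an orthonormal basis of the row space of the boundary matrix $B_2$. The theorem also gives an intermediate expression involving the singular values of $B_2$. The proof in [11] reduces the problem by the SVD, determines the kernel of a product containing a pseudoinverse, and follows the extreme singular values through several changes of variables in a Rayleigh quotient.

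Identities of this type are well known in randomized linear algebra, where two shorter arguments are available. For matrices of full rank, the identity goes back to Rokhlin and Tygert, [10, Thm. 1], see also [1]. The shortest proof we know is that of Ipsen and Wentworth, [7, Lemma 2.1], which uses two QR factorizations and a chain of six equalities between condition numbers. It needs invertible triangular factors, so in the present singular setting one must first restrict to $\operatorname{im}B_2$ and replace $C$ by a square factor. For rank-deficient matrices, one can instead take the SVD, check that the sampled singular vectors have full rank, and apply the law $(FG)^+=G^+F^+$ for $F$ of full column rank and $G$ of full row rank, cf. [5, 9]. A closely related identity for norms is [6, Prop. 6.4].

In this work, we replace these computations by one observation: *linear systems with the same solutions have the same shortest solution*. It shows that the three matrices in the theorem coincide up to isometric factors, so both equalities follow at once and the singular case needs no separate treatment. The observation is a minimum-norm version of the textbook fact that linear relations among the columns of a matrix depend only on its kernel. Our contribution is the argument; the matrix identity it produces can also be obtained by the SVD route above.

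The homology assumption deserves a comment. It is imposed in [11] before the theorem (condition (4) and Remark 6.5) and is used in the proof, but it is not repeated in the statement. We show that the first equality of the theorem holds without it, while the second can fail.

The remainder of the note has three parts. Section 2 fixes the notation and Section 3 describes the preconditioner. Section 4 contains the proof, Theorem 4.1, followed by the case where the homology is not preserved, Proposition 4.3.

## 2. Simplicial complexes and Laplacians

Let $\mathcal K$ be a finite simplicial complex with $m_1$ edges and $m_2$ triangles. We write $\bar B_k$ for its signed boundary matrices and $W_k$ for the diagonal matrices of square roots of the weights of its $k$-simplices. Vertex and edge weights are positive, and triangle weights are nonnegative.

**Definition 2.1** (Weighted Laplacians). The weighted boundary matrices are $B_k=W_{k-1}^{-1}\bar B_kW_k$, $k=1,2$. The *up-Laplacian* and the *Hodge Laplacian* of $\mathcal K$ are
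$$
L_1^\uparrow=B_2B_2^\top,\qquad L_1(\mathcal K)=B_1^\top B_1+B_2B_2^\top .
$$

Since $B_1B_2=0$, the space $\ker L_1(\mathcal K)=\ker B_1\cap\ker B_2^\top$ is the orthogonal complement of $\operatorname{im}B_2$ in $\ker B_1$. It represents the real 1-homology of $\mathcal K$, [8].

For a nonzero matrix $A$, let $\kappa_+(A)$ be the ratio of its largest to its smallest positive singular value, and let $A^+$ be its Moore–Penrose pseudoinverse. We use only the following basic properties, see e.g. [2].

- **(a)** If $A\boldsymbol x=\boldsymbol b$ is solvable, then $A^+\boldsymbol b$ is its unique shortest solution in the Euclidean norm. For any $\boldsymbol b$, it is the shortest solution of the normal equations $A^\top(A\boldsymbol x-\boldsymbol b)=0$. In particular, $(AP)^+=P^\top A^+$ for a permutation matrix $P$.
- **(b)** $\kappa_+(A^+)=\kappa_+(A^\top)=\kappa_+(A)$ and $\kappa_+(AA^\top)=\kappa_+(A)^2$. If $Q$ has orthonormal columns, replacing $A$ by $QA$ or $AQ^\top$ does not change $\kappa_+$.

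## 3. Preconditioner from a weakly collapsible subcomplex

Let the subcomplex $\mathcal L$ consist of all vertices and edges of $\mathcal K$ and a subset $\mathbb T$ of its triangles, all with their original weights. Its *subsampling matrix* $\Pi\in\mathbb R^{m_2\times m_2}$ is diagonal, with $\Pi_{tt}=1$ for $t\in\mathbb T$ and $\Pi_{tt}=0$ otherwise. Thus the up-Laplacian of $\mathcal L$ is $B_2\Pi B_2^\top$.

**Definition 3.1** (Weak collapsibility and Cholesky multiplier, [11]). The subcomplex $\mathcal L$ is *weakly collapsible* if its triangles can be listed as $\tau_1,\dots,\tau_r$ so that each $\tau_i$ has an edge $\sigma_i$ lying in none of $\tau_{i+1},\dots,\tau_r$. Let the permutation matrices $P_\Sigma$ and $P_{\mathbb T}$ bring the rows $\sigma_1,\dots,\sigma_r$ and the columns $\tau_1,\dots,\tau_r$ of $B_2$ to the front, in this order. The *Cholesky multiplier* of $\mathcal L$ is
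$$
C=P_\Sigma B_2\Pi P_{\mathbb T}.
$$

By construction, $C$ is lower triangular and $CC^\top=P_\Sigma B_2\Pi B_2^\top P_\Sigma^\top$. The preconditioned up-Laplacian is
$$
M=C^+P_\Sigma L_1^\uparrow P_\Sigma^\top (C^+)^\top=(C^+P_\Sigma B_2)(C^+P_\Sigma B_2)^\top. \tag{3.1}
$$
Deleting the last $m_2-r$ columns of $C$, which are zero, only deletes zero rows of $C^+$ and leaves $\kappa_+(M)$ unchanged.

We say that $\mathcal L$ *preserves the 1-homology* if $\ker L_1(\mathcal L)=\ker L_1(\mathcal K)$. These two kernels are the orthogonal complements of $\operatorname{im}B_2\Pi$ and $\operatorname{im}B_2$ in $\ker B_1$, so the condition is equivalent to
$$
\operatorname{im}B_2\Pi=\operatorname{im}B_2. \tag{3.2}
$$
In words, every boundary in $\mathcal K$ can be filled in $\mathcal L$. Taking orthogonal complements turns (3.2) into $\ker\Pi B_2^\top=\ker B_2^\top$, that is, $\operatorname{im}B_2^\top\cap\ker\Pi=\{0\}$, which is the form used in [11, Remark 6.5].

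## 4. Preconditioning quality via shortest fillings

As in [11], let $B_2=U_1S_1V_1^\top$ be a compact SVD. It is needed only to state the result. The proof of Theorem 4.1 works for any matrix $V_1$ whose columns are an orthonormal basis of $\operatorname{im}B_2^\top$, and for any invertible $S_1$ of matching size.

**Theorem 4.1** (Condition number of the preconditioned system, [11, Thm. 6.6]). *Let $B_2\neq0$, and let $\mathcal L$ be a weakly collapsible subcomplex that preserves the 1-homology of $\mathcal K$. Then*
$$
\kappa_+\!\left(C^+P_\Sigma L_1^\uparrow P_\Sigma^\top (C^+)^\top\right)
=\kappa_+\!\left((S_1V_1^\top\Pi)^+S_1\right)^2
=\kappa_+(\Pi V_1)^2 .
$$

*Proof.* For $\boldsymbol y\in\mathbb R^{m_2}$, let $X\boldsymbol y$ be the shortest vector $\boldsymbol x$ with $\Pi\boldsymbol x-\boldsymbol y\in\ker B_2$; such vectors exist by (3.2). If $A$ is any matrix with $\ker A=\ker B_2$, the constraint reads $A\Pi\boldsymbol x=A\boldsymbol y$, so $X=(A\Pi)^+A$ by (a). The choices $A=P_\Sigma B_2$, $A=S_1V_1^\top$ and $A=V_1^\top$ give
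$$
X=P_{\mathbb T}\,C^+P_\Sigma B_2=(S_1V_1^\top\Pi)^+S_1\,V_1^\top=(V_1^\top\Pi)^+\,V_1^\top. \tag{4.1}
$$
By (b), the outer factors $P_{\mathbb T}$ and $V_1^\top$ do not affect $\kappa_+$, so
$$
\kappa_+(C^+P_\Sigma B_2)=\kappa_+\!\left((S_1V_1^\top\Pi)^+S_1\right)=\kappa_+(\Pi V_1).
$$
Squaring and using (3.1) completes the proof. $\square$

**Remark 4.2.** The vector $X\boldsymbol y$ is the shortest filling in $\mathcal L$ of the boundary of $\boldsymbol y$, and $M=P_{\mathbb T}^\top XX^\top P_{\mathbb T}$. Hence (4.1) gives the whole positive spectrum of $M$, namely the inverse squares of the positive singular values of $\Pi V_1$. Moreover, $X$ depends only on $\Pi$ and on $\ker B_2=\ker\bar B_2W_2$. So, under (3.2) and for fixed triangle weights and collapsing sequence, $M$ does not depend on the edge weights. Finally, the proof uses only (3.2), and it applies unchanged to the up-Laplacian $B_{k+1}B_{k+1}^\top$ of any order.

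### 4.1. Subcomplexes that change the homology

If (3.2) fails, some boundaries have no filling in $\mathcal L$. The same argument then applies to the normal equations.

**Proposition 4.3** (Condition number without the homology assumption). *Let $\mathcal L$ be a weakly collapsible subcomplex with $B_2\Pi\ne0$, and let the columns of $Z$ be an orthonormal basis of $\operatorname{im}(B_2^\top B_2\Pi)$. Then*
$$
\kappa_+(M)=\kappa_+\!\left((S_1V_1^\top\Pi)^+S_1\right)^2=\kappa_+(\Pi Z)^2 .
$$

*Proof.* Let $A$ be any matrix with $A^\top A=B_2^\top B_2$. By (a), $(A\Pi)^+A\boldsymbol y$ is the shortest solution of
$$
\Pi B_2^\top B_2(\Pi\boldsymbol x-\boldsymbol y)=0 .
$$
Since $\ker(\Pi B_2^\top B_2)=\ker Z^\top$, this solvable system has the same solutions as $Z^\top\Pi\boldsymbol x=Z^\top\boldsymbol y$. Hence $(A\Pi)^+A=(Z^\top\Pi)^+Z^\top$. Choose $A=P_\Sigma B_2$ and $A=S_1V_1^\top$, and conclude by (b) and (3.1) as before. $\square$

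Under (3.2) we have $\operatorname{im}(B_2^\top B_2\Pi)=\operatorname{im}B_2^\top$, so one may take $Z=V_1$. In general one may not, as the next example shows.

**Example 4.4.** Let $\mathcal K$ consist of the triangles $[1,2,3]$, $[1,2,4]$, $[1,2,5]$ and their faces, with unit weights. Let $\mathcal L$ keep the first two triangles; it is weakly collapsible through the edges $[1,3]$ and $[1,4]$. Here
$$
B_2^\top B_2=\begin{pmatrix}3&1&1\\1&3&1\\1&1&3\end{pmatrix},\qquad
Z=\begin{pmatrix}1/\sqrt2&2/3\\-1/\sqrt2&2/3\\0&1/3\end{pmatrix}.
$$
Since $B_2^\top B_2$ is invertible, $V_1$ is a square orthogonal matrix and $\kappa_+(\Pi V_1)^2=1$. On the other hand, $\Pi Z$ has orthogonal columns of lengths $1$ and $\sqrt8/3$, so $\kappa_+(M)=9/8$. Thus the second equality of Theorem 4.1 is false without the homology assumption.

**Remark 4.5.** It is asserted in [11, Remark 6.7] that the subcomplex produced by the algorithm of that paper always preserves the 1-homology. This is not so for every complex. Let $\mathcal K$ be a triangulation of the real projective plane with positive weights. Its real 2-homology vanishes, so the columns of $B_2$ are independent and (3.2) forces $\mathcal L=\mathcal K$. But each edge lies in two triangles, so $\mathcal K$ is not weakly collapsible. For such a complex, the preconditioner is described by Proposition 4.3 rather than by Theorem 4.1.
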